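\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\Fix}{Fix}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\begin{center}
\textbf{\large A short convergence proof for inertial Krasnosel'skii--Mann
iterations with stochastic coordinate descent}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract} In this paper we give a short proof of the theorem
of Wen, Tang and Peng that inertial Krasnosel'skii--Mann iterations converge
almost surely when only a random set of coordinates is updated at each step.
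An elementary identity shows that a sum of two squared distances is a
supermartingale, and the only result quoted in the proof is that nonnegative
supermartingales converge. Moreover, the inertial parameters need not be
monotone, and the relaxation parameters may vary in a larger interval.
Finally, an example in the plane shows that the upper end of this interval
cannot be raised.

\medskip
\noindent\textbf{Keywords:} nonexpansive operator; inertia; coordinate
descent; supermartingale

\noindent\textbf{MR(2000) Subject Classification} 47H09, 90C25

\section{Introduction}

Our aim is to simplify the convergence analysis of a randomized inertial
method for the problem
\begin{equation}\label{problem}
\text{find } x\in\Z \text{ such that } Tx=x,
\end{equation}
where $\Z$ is a finite product of Euclidean spaces and $T:\Z\to\Z$ is
nonexpansive. The method extrapolates from the last two iterates and then
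applies a relaxed step of $T$ to a random set of coordinates. Its almost sure
convergence is the main result of Wen, Tang and Peng \cite[Theorem 5.1]{WTP},
who build on it their primal-dual algorithms for minibatch and distributed
optimization.

We make three contributions.

(I) We prove this theorem from a single identity. Earlier arguments go back to
Alvarez and Attouch \cite{AA}. The simplest one known to us is that of
Maul\'en, Fierro and Peypouquet \cite{MFP}, which concerns the deterministic
iteration. For a fixed point $\tilde x$, these arguments use an energy such as
\begin{equation}\label{old}
\|x^k-\tilde x\|^2-\alpha_{k-1}\|x^{k-1}-\tilde x\|^2
+\gamma_k\|x^k-x^{k-1}\|^2,
\end{equation}
and they have three stages. First, the energy is shown to decrease, using the
monotonicity of the inertial parameters $\alpha_k$. Second, since it contains
a negative term, a separate argument bounds it from below. Third, the
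convergence of $\|x^k-\tilde x\|$ is extracted from a second-order difference
inequality. We use instead
\[
\|z^k-\tilde x\|^2+\|z^k-x^k\|^2,
\]
where $z^k$ is the point at which the iterates would come to rest if only
inertia acted from step $k$ on. This energy is visibly nonnegative, and its
limit is the limit of the squared distance from $x^k$ to $\tilde x$. So the
second and third stages disappear, and the random case needs just one
conditional expectation.

(II) The same proof gives a stronger theorem. The $\alpha_k$ may be any
numbers in $[0,\alpha]$, and the conditions of \cite{WTP}, which involve two
auxiliary constants, are replaced by one weaker inequality.

(III) We show by an explicit orbit that the constant in this inequality is the
best possible.

The plan is as follows. Section 2 fixes the notation. In Section 3 we state
the theorems, prove them, and relate them to other algorithms. Section 4
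concludes.

\section{Preliminaries}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
the norm of the finite-dimensional space $\Z$, and $\Fix(T)$ for the solution
set of Problem \eqref{problem}.

\begin{defn}
An operator $T:\Z\to\Z$ is \emph{nonexpansive} if $\|Tx-Ty\|\le\|x-y\|$ for
all $x,y\in\Z$. It is \emph{$a$-averaged}, where $0<a\le1$, if $T=(1-a)I+aS$
for some nonexpansive $S$.
\end{defn}

Let $T$ be nonexpansive and $\tilde x\in\Fix(T)$. Expanding
$\|(w-\tilde x)+(Tw-w)\|^2\le\|w-\tilde x\|^2$ gives
\begin{equation}\label{ne}
2\langle w-\tilde x,Tw-w\rangle\le-\|Tw-w\|^2\qquad\text{for all }w\in\Z .
\end{equation}

\begin{lem}[{Doob; see \cite[Chapter 11]{W}}]\label{doob}
Let $(V_k)_{k\ge1}$ be nonnegative integrable random variables adapted to a
filtration $(\F^k)_{k\ge1}$. If $\E[V_{k+1}\mid\F^k]\le V_k$ for all $k$, then
$V_k$ converges almost surely to a finite limit.
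\end{lem}

\section{Coordinate descent with inertia}

\subsection{Randomized inertial Krasnosel'skii--Mann iterations}

Let $\Z=\Z_1\times\cdots\times\Z_J$ with
$\langle x,y\rangle=\sum_j\langle x_j,y_j\rangle$, and write
$Tx=(T_1x,\dots,T_Jx)$. For $\vartheta\subseteq\{1,\dots,J\}$, let
$\hat T^{\vartheta}x$ be the vector whose $j$-th component is $T_jx$ if
$j\in\vartheta$ and $x_j$ otherwise.

\begin{ass}\label{ass}
(1) $T$ is nonexpansive and $\Fix(T)\neq\emptyset$.\\
(2) $(\zeta^k)_{k\ge1}$ are i.i.d.\ random subsets of $\{1,\dots,J\}$, and
$p_j:=\mathbb P(j\in\zeta^1)>0$ for every $j$.
\end{ass}

Given points $x^0,x^1\in\Z$ and real sequences $(\alpha_k)_{k\ge1}$ and
$(\rho_k)_{k\ge1}$, consider the scheme
\begin{equation}\label{scheme}
\left\{
\begin{array}{l}
w^k=x^k+\alpha_k(x^k-x^{k-1}),\\[2pt]
x^{k+1}=w^k+\rho_k\bigl(\hat T^{\zeta^{k+1}}w^k-w^k\bigr),
\end{array}
\right.\qquad k\ge1 .
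\end{equation}
Bianchi, Hachem and Iutzeler \cite{BHI} and Combettes and Pesquet \cite{CP}
proved its convergence without inertia. Bo\c t, Csetnek and Hendrich
\cite{BCH} treated inertia without randomness. The theorem of \cite{WTP}
combines the two, under the parameter conditions of \cite{BCH}.

\begin{thm}[{\cite[Theorem 5.1]{WTP}}]\label{wtp}
Let Assumption \ref{ass} hold. Let $(\alpha_k)$ be nondecreasing, with
$\alpha_1=0$ and $0\le\alpha_k\le\alpha<1$, and let $\rho,\theta,\hat\delta>0$
satisfy
\begin{itemize}
\item[(i)] $\displaystyle
\hat\delta>\frac{\alpha^2(1+\alpha)+\alpha\theta}{1-\alpha^2}$;
\item[(ii)] $\displaystyle
\rho\le\rho_k<
\frac{\hat\delta-\alpha[\alpha(1+\alpha)+\alpha\hat\delta+\theta]}
{\hat\delta[1+\alpha(1+\alpha)+\alpha\hat\delta+\theta]}$ for all $k\ge1$.
\end{itemize}
Then the sequence $(x^k)$ given by \eqref{scheme} converges almost surely to a
point of $\Fix(T)$.
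\end{thm}

We obtain it as a special case of the following result.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold. Suppose that $0\le\alpha_k\le\alpha<1$ and
$0<\rho\le\rho_k\le\bar\rho$ for all $k\ge1$, where
\begin{equation}\label{cond}
\kappa\bar\rho<1,\qquad \kappa:=1+\frac{\alpha(1+\alpha)}{(1-\alpha)^2}.
\end{equation}
Then the sequence $(x^k)$ given by \eqref{scheme} converges almost surely to a
point of $\Fix(T)$.
\end{thm}

\subsection{Proofs of convergence}

As in \cite{BHI,CP}, we use the weighted inner product
$\langle x,y\rangle_*=\sum_jp_j^{-1}\langle x_j,y_j\rangle$ and its norm
$\|\cdot\|_*$. Following Attouch and Cabot \cite{AC1,AC2}, we set
\[
t_k=\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots,
\qquad z^k=x^k+t_k(x^k-x^{k-1}).
\]
The numbers $t_k$ are not random, and $0\le t_k\le\alpha/(1-\alpha)$. They
satisfy
\begin{equation}\label{t}
t_k=\alpha_k(1+t_{k+1}),\qquad 1+t_k(1+2t_k)\le\kappa .
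\end{equation}
For $\tilde x\in\Z$ define
\[
V_k=V_k(\tilde x)=\|z^k-\tilde x\|_*^2+\|z^k-x^k\|_*^2 .
\]
We split the step $x^{k+1}-x^k$ into $v^k=w^k-x^k$ and $e^k=x^{k+1}-w^k$.

\begin{lem}\label{identity}
Let $k\ge1$ and write $t=t_{k+1}$, $v=v^k$, $e=e^k$. Then
\begin{equation}\label{id}
V_{k+1}-V_k=(1+t)\bigl[2\langle w^k-\tilde x,e\rangle_*
+(1+t+2t^2)\|e\|_*^2\bigr]-(1+2t)\|v-te\|_*^2 .
\end{equation}
\end{lem}

\begin{proof}
We have $z^k-x^k=(1+t)v$ by \eqref{t}, and $z^{k+1}-x^{k+1}=t(v+e)$. Hence
$z^k=w^k+tv$ and $z^{k+1}=z^k+(1+t)e$. The two terms of $V_k$ therefore change
by
\begin{gather*}
2(1+t)\langle w^k-\tilde x,e\rangle_*+2t(1+t)\langle v,e\rangle_*
+(1+t)^2\|e\|_*^2\\
\text{and}\qquad
-(1+2t)\|v\|_*^2+2t^2\langle v,e\rangle_*+t^2\|e\|_*^2 .
\end{gather*}
The terms containing $v$ add up to $(1+2t)(t^2\|e\|_*^2-\|v-te\|_*^2)$. The
total coefficient of $\|e\|_*^2$ is then
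$(1+t)^2+t^2+(1+2t)t^2=(1+t)(1+t+2t^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\F^k=\sigma(\zeta^1,\dots,\zeta^k)$, $r^k=Tw^k-w^k$ and
$\tilde x\in\Fix(T)$. The variables $w^k$, $r^k$ and $V_k$ are
$\F^k$-measurable and take finitely many values. The $j$-th component of $e^k$
is $\rho_k\mathbf 1_{\{j\in\zeta^{k+1}\}}r^k_j$, and $\zeta^{k+1}$ is
independent of $\F^k$, so
\[
\E[\langle w^k-\tilde x,e^k\rangle_*\mid\F^k]
=\rho_k\langle w^k-\tilde x,r^k\rangle,
\qquad
\E[\|e^k\|_*^2\mid\F^k]=\rho_k^2\|r^k\|^2 .
\]
By \eqref{ne} and \eqref{t}, the square bracket in \eqref{id} thus has
conditional expectation at most
$-\rho_k(1-\kappa\rho_k)\|r^k\|^2\le-\varepsilon\|r^k\|^2$, where
$\varepsilon=\rho(1-\kappa\bar\rho)>0$. Since $t_{k+1}\ge0$, we get
\begin{equation}\label{super}
\E\bigl[V_{k+1}+\|v^k-t_{k+1}e^k\|_*^2+\varepsilon\|r^k\|^2
\bigm|\F^k\bigr]\le V_k .
\end{equation}

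Taking expectations and summing, we see that
$\sum_k(\|v^k-t_{k+1}e^k\|_*^2+\varepsilon\|r^k\|^2)$ has expectation at most
$V_1$, so it is almost surely finite. Now $\|e^k\|\le\|r^k\|$ and $(t_k)$ is
bounded. Hence, almost surely,
\begin{equation}\label{zero}
Tw^k-w^k\to0,\qquad w^k-x^k=v^k\to0,\qquad z^k-x^k=(1+t_{k+1})v^k\to0 .
\end{equation}

Let $C$ be a countable dense subset of $\Fix(T)$. By \eqref{super} and Lemma
\ref{doob}, almost surely $V_k(\tilde x)$ converges for all $\tilde x\in C$.
Fix an outcome for which this and \eqref{zero} hold. Then
$\|x^k-\tilde x\|_*$ converges for all $\tilde x\in C$. In particular $(x^k)$
is bounded and has a cluster point $x^\infty$, which lies in $\Fix(T)$ by
\eqref{zero} and the continuity of $T$. For each $\tilde x\in C$ the limit of
$\|x^k-\tilde x\|_*$ must be $\|x^\infty-\tilde x\|_*$, so
\[
\limsup_{k\to\infty}\|x^k-x^\infty\|_*
\le2\inf_{\tilde x\in C}\|x^\infty-\tilde x\|_*=0 .\qedhere
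\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{wtp}]
Let $\bar\rho$ be the upper bound in (ii), so that $\bar\rho>0$. It suffices
to check \eqref{cond}. Rearranging the definition of $\bar\rho$, dropping
$\theta>0$ and applying the Cauchy--Schwarz inequality, we find
\[
1-\bar\rho=\bigl(\alpha(1+\alpha)+\alpha\hat\delta+\theta\bigr)
\bigl(\bar\rho+\alpha/\hat\delta\bigr)
>\bigl(\sqrt{\alpha(1+\alpha)\bar\rho}+\alpha\bigr)^2 .
\]
Hence $0<1-\bar\rho<1$ and
\begin{equation}\label{root}
\sqrt{\alpha(1+\alpha)\bar\rho}<\sqrt{1-\bar\rho}-\alpha
\le(1-\alpha)\sqrt{1-\bar\rho}.
\end{equation}
Squaring gives $(\kappa-1)\bar\rho<1-\bar\rho$, which is \eqref{cond}.
\end{proof}

\begin{rmk}
The proof in \cite{WTP} replaces conditional expectations by realized values,
in its equation (5.6) and in passing from (5.7) to (5.10). It then treats an
energy of the type \eqref{old} as decreasing along every path. The first of
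these replacements also occurs in the Hilbert space version
\cite[(2.6)]{WYTP}. The argument above needs no pathwise decrease, so it also
closes this gap in the proof of Theorem \ref{wtp}.
\end{rmk}

\begin{rmk}
The weighted norm and the use of a countable dense set are taken from
\cite{BHI,CP}. The numbers $1+t_k$ and the point $z^k$ appear in the analysis
of inertial forward-backward methods in \cite{AC1}. An auxiliary sequence of
the same kind is used by Sebbouh, Gower and Defazio \cite{SGD} to prove almost
sure convergence of the stochastic heavy ball method. What we add is the energy
$V_k$ and the identity \eqref{id}, which we have not seen elsewhere. The
coefficients of \eqref{id} depend on the inertial parameters only through the
single number $t_{k+1}$, and this is why no monotonicity is needed.
\end{rmk}

\subsection{Connections to other algorithms}

Nothing in this subsection is needed for the proofs above.

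When $\alpha_k\equiv0$, we have $z^k=x^k$ and may take $\kappa=1$. The proof
then becomes the usual one for randomized Krasnosel'skii--Mann iterations
\cite{BHI,CP}.

When $T=(1-a)I+aS$ is $a$-averaged, we have
$\hat T^\vartheta-I=a(\hat S^\vartheta-I)$ and $\Fix(T)=\Fix(S)$. Theorem
\ref{main}, applied to $S$ with relaxation parameters $a\rho_k$, gives
convergence as soon as $a\kappa\bar\rho<1$. For $a=1/2$ and $\rho_k\equiv1$
this reads $\alpha<1/3$. We thus recover the bound of \cite{AA} for the
inertial proximal method, now with random coordinates and with arbitrary
$\alpha_k\in[0,\alpha]$.

When $J=1$ and $\zeta^k\equiv\{1\}$, the scheme is the deterministic inertial
iteration. For nondecreasing inertia, the bound
$1/\kappa=(1-\alpha)^2/(1-\alpha+2\alpha^2)$ is already known in this case
\cite[(18)]{MFP}. It is less restrictive than the conditions of Theorem
\ref{wtp}: for $\alpha=1/3$, inequality \eqref{root} forces $\bar\rho<0.42$,
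whereas \eqref{cond} allows any $\bar\rho<1/2$. Cortild and Peypouquet
\cite[Section 3.2]{CoP} tested its sharpness numerically on rotations of the
plane. The next remark is an exact version of their test.

\begin{rmk}
The bound $1/\kappa$ cannot be raised. Let $\Z=\mathbb C\cong\mathbb R^2$ be a
single block that is always updated, let $\alpha_k\equiv\alpha$, and let
$\rho_k\equiv\rho>1/\kappa$. Then
$(\rho^{-1}-1)(1-\alpha)^2<\alpha(1+\alpha)$, so there is $\omega\ne1$ with
$|\omega|=1$ and $(\rho^{-1}-1)|\omega-\alpha|^2\le\alpha(1+\alpha)$. The
number $c=(1+\alpha)\omega-\alpha$ satisfies
\[
|c|^2=1+\alpha(1+\alpha)|\omega-1|^2,\qquad
\omega^2-c=(\omega-1)(\omega-\alpha).
\]
Define $\tau\in\mathbb C$ by $\omega^2=(1-\rho)c+\rho\tau c$. Taking squared
moduli gives
$1=(1-\rho)|c|^2+\rho|\tau c|^2-(\rho^{-1}-1)|\omega^2-c|^2$, that is,
\[
\rho|c|^2(|\tau|^2-1)
=|\omega-1|^2\bigl[(\rho^{-1}-1)|\omega-\alpha|^2-\alpha(1+\alpha)\bigr]\le0 .
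\]
So $Tx=\tau x$ is nonexpansive and fixes $0$. The sequence $x^k=\omega^k$
solves \eqref{scheme}, with $w^k=c\,\omega^{k-1}$, and it does not converge.
\end{rmk}

\section{Conclusion}

We proved the almost sure convergence of inertial Krasnosel'skii--Mann
iterations with stochastic coordinate descent from one quadratic identity and
the convergence of nonnegative supermartingales. The proof covers the theorem
of Wen, Tang and Peng in full. As a byproduct, it removes the monotonicity
assumption on the inertial parameters and extends the range of the relaxation
parameters up to the best possible constant.

\end{document}
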